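# Sharp bounds for convex adjustable robust optimization with symmetric uncertainty and a fixed tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column-and-Constraint Generation (CCG) solves a convex Adjustable Robust Optimization (ARO) problem by adding most violated scenarios until all constraints can be met within a tolerance $\varepsilon$. Its standard iteration bound is the number of vertices of the uncertainty set, which says nothing for an ellipsoid. We fix $\varepsilon\in(0,1)$, assume that the coefficients of the uncertain parameters have $\ell_1$-norm at most one in each constraint, and determine how the worst case grows with the number $n$ of these parameters. For the Euclidean unit ball, and all $\varepsilon$ outside an explicit sequence tending to zero, CCG takes $\Theta(n^{\lceil 4/(27\varepsilon^2)\rceil})$ iterations in the worst case. In contrast, $\Theta(n^d)$ scenarios, with $d=\lceil 1/(16\varepsilon^2)\rceil$, are necessary and sufficient, and a small change to CCG attains this bound. Both lower bounds use linear problems with a binary first stage. Under the Strong Exponential Time Hypothesis, if $d\ge2$, no algorithm of any kind runs in time $O(n^{d-\gamma})$ with $\gamma>0$, even for linear recourse of nearly linear size. These results are instances of formulas that hold for every symmetric norm not equivalent to the maximum norm.

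*Key words and phrases.* Adjustable Robust Optimization, Column-and-Constraint Generation, Iteration Complexity, Fine-Grained Complexity.

## 1. Introduction

Adjustable Robust Optimization (ARO) models decisions made in two steps, one before and one after an adversary fixes the uncertain data. Lefebvre et al. (2024) study the problem

$$\inf_{x\in X}\ \sup_{\xi\in\Xi}\ \inf_{y\in Y(x,\xi)} g_0(x,y),\qquad Y(x,\xi)=\{y\in\mathbb R^{n_Y}: F(x)\xi+g(x,y)\le 0\},\tag{P}$$

in which $\Xi\subset\mathbb R^n$, $F(x)$ is an $m\times n$ matrix, and $g_0$ and $g=(g_1,\dots,g_m)$ are convex. Their Column-and-Constraint Generation (CCG) algorithm stops when every scenario admits a recourse decision violating no constraint by more than $\varepsilon$. Their Theorem 6 bounds the number of scenarios it generates by the number of vertices of $\Xi$, and makes no use of $\varepsilon$. In this paper we determine how far this bound can be improved for symmetric uncertainty sets. We do so for CCG itself, for every other way of choosing scenarios and, conditionally, for every algorithm.

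**Notations.** We write $[k]=\{1,\dots,k\}$, and $\mathbf 1_k$ for the vector of $k$ ones. Vectors are identified with finitely supported sequences by appending zeros. Asymptotic notation refers to growing dimension. Its constants may depend on $\varepsilon$ and on the family of uncertainty sets, but not on the instance.

### 1.1. Assumptions

**Assumption 1.** *For every $x\in X$, the functions $g_i(x,\cdot)$, $i=0,\dots,m$, are real-valued and convex, and every row of $F(x)$ has $\ell_1$-norm at most one.*

The bound on the rows fixes the unit in which $\varepsilon$ is measured. It holds, for instance, for uncertain demands when the largest deviation is taken as the unit. The set $X$ is arbitrary, as are the numbers of variables and constraints.

**Assumption 2.** *We are given a norm $\|\cdot\|$ on finitely supported sequences that is invariant under permutations and sign changes, with $\|\mathbf 1_1\|=1$ and $\|\mathbf 1_k\|\to\infty$. The set $K$ is either its unit ball or the nonnegative part of that ball, and $\Xi=K\cap\mathbb R^n$.*

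This includes the $\ell_p$-balls with $p<\infty$ and the budgeted sets of Bertsimas and Sim (2004). The growth condition excludes only the norms equivalent to the maximum norm.

We use three consequences. First, $K$ is closed under moving entries towards zero and under taking absolute values. Second, all entries of points of $K$ lie in $[-1,1]$. Third, for each $\eta>0$ there is a positive integer $L(\eta)$ such that no point of $K$ has more than $L(\eta)$ entries of absolute value above $\eta$.

Assumptions 1–2 are in force everywhere except in Section 5.3.

### 1.2. Literature review

*1.2.1. Scenario generation.* CCG is due to Zeng and Zhao (2013), who bound its iterations by the number of extreme points of a polyhedral set. Variants for the linear case appear in Ayoub and Poss (2016), Bertsimas and Shtern (2018) and Tsang et al. (2023). Volume arguments, as in Mutapcic and Boyd (2009) or Theorem 3 of Lefebvre et al. (2024), do exploit the tolerance, but give bounds exponential in the first-stage dimension. Xu and Jiang (2026) replace exact separation by a Markov chain, with guarantees that depend on how that chain mixes.

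Linear ARO is NP-hard (Ben-Tal et al. 2004), and Poss et al. (2026) classify many of its variants. Multiplicative approximation of covering problems is studied by Feige et al. (2007) and El Housni and Goyal (2021). We know of no earlier matching bounds on the dependence on $n$ at a fixed feasibility tolerance.

*1.2.2. Sparse approximation and fine-grained complexity.* For the Euclidean ball, standard net arguments give scenario sets of size $n^{O(1/\varepsilon^2)}$. See Maurey's lemma (Pisier 1981) and its algorithmic uses in Barman (2018) and Brandão and Harrow (2015). Our subject is the exact exponent. The scenarios generated by CCG form a convexly separated sequence in the sense of Artstein et al. (2004). We bound its length with the sunflower lemma of Erdős and Rado (1960) and with a counting argument of the type used by Gilbert (1952).

Our reduction from satisfiability also draws on earlier ideas. Splitting an assignment into blocks to obtain a tight exponent is as in Pătraşcu and Williams (2010). Codes are used to create gaps in Karthik et al. (2019) and Karthik and Livni Navon (2021). Ruling out short lists of candidates by local tests is the theme of Guruswami et al. (2024). Our recourse problem is, in essence, the dual of a local-consistency relaxation in the style of Sherali and Adams (1990).

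### 1.3. Contributions

We associate with $K$ two nonincreasing sequences $(\tau_j)$ and $(\sigma_j)$ that tend to zero. Let $\varepsilon\in(0,1)$ belong to neither of them, and put

$$d_{\rm CCG}=\min\{j:\tau_j<\varepsilon\},\qquad d=\min\{j:\sigma_j<\varepsilon\}.$$

Under Assumptions 1–2 we prove the following.

- The worst-case number of iterations of CCG, over all instances and all ways of breaking ties, is $\Theta(n^{d_{\rm CCG}})$. The lower bound uses a linear problem with a binary first stage and $O(n)$ variables and constraints.
- A fixed set of $O(n^d)$ scenarios suffices for all instances, and a modified CCG needs only $O(n^d)$ iterations. On linear problems with a binary first stage, every choice of scenarios needs $\Omega(n^d)$ of them in the worst case.
- If $d\ge2$, the Strong Exponential Time Hypothesis (SETH) rules out running time $O(n^{d-\gamma})$ for every $\gamma>0$. This holds even with no first stage and a linear second stage of nearly linear size.
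- For the Euclidean ball, $d_{\rm CCG}=\lceil 4/(27\varepsilon^2)\rceil$ and $d=\lceil 1/(16\varepsilon^2)\rceil$. For $\ell_p$-balls with $p>1$ close enough to one, $d=1$ while $d_{\rm CCG}>1/(4\varepsilon)$. Thus, adding the most violated scenario can be worse than the best rule by an arbitrarily large power of $n$.

Section 2 defines the two sequences. Section 3 analyzes scenario generation, and Section 4 treats arbitrary algorithms. Section 5 specializes the results and gives bounds, sharp up to a constant factor in the exponent, for correlated ellipsoids with a constant matrix $F$. Section 6 lists what remains open.

## 2. Theoretical development: two sequences of thresholds

Let $x_0\in\mathbb R$ be a bound on the objective value. The *violation* of $(x_0,x)$ in scenario $\xi\in\mathbb R^n$ is

$$v(x_0,x,\xi)=\inf_y\ \max\Big\{0,\ g_0(x,y)-x_0,\ \max_{i\in[m]}\,[F(x)\xi+g(x,y)]_i\Big\}.\tag{1}$$

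With multipliers normalized in the $\ell_1$-norm, the separation problem of Lefebvre et al. (2024) maximizes (1) over $\Xi$; see the proof of their Theorem 5.

We call $(x_0,x)\in\mathbb R\times X$ an *$\varepsilon$-solution* if $x_0$ is at most the value of (P) and $v(x_0,x,\xi)\le\varepsilon$ for all $\xi\in\Xi$. For a finite set $S\subseteq\Xi$, the master problem

$$\inf\big\{x_0:\ x\in X,\ \ y_\xi\in Y(x,\xi)\text{ and }x_0\ge g_0(x,y_\xi)\ \ \forall\xi\in S\big\}\tag{MP($S$)}$$

is a relaxation of (P). As usual, we suppose that each feasible master problem that is solved has an optimal solution.

**Question 1.** *How large must $S$ be for (MP($S$)) to yield an $\varepsilon$-solution, and how large does CCG make it?*

**Question 2.** *Given $(x_0,x)$, how hard is it to distinguish $\max_{\xi\in\Xi}v(x_0,x,\xi)=0$ from $\max_{\xi\in\Xi}v(x_0,x,\xi)>\varepsilon$?*

For a vector $w$, let $h(w)=\max_{\xi\in K}w^\top\xi$. Let $h_j(w)$ be the same maximum over the points of $K$ with at most $j$ nonzero entries. Let $W$ be the set of nonnegative, nonincreasing vectors whose entries sum to one.

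A pair $(w,z)$ is *aligned* if $w\in W$, $z\in K$ is nonnegative and nonincreasing, and $w^\top z=h(w)$. Every $w\in W$ belongs to such a pair, as one sees by taking absolute values of a maximizer and sorting them. For $j\ge0$, define

$$\sigma_j=\sup_{w\in W}\big(h(w)-h_j(w)\big),\qquad \tau_j=\sup_{(w,z)\text{ aligned}}\ \sum_{i>j}w_iz_i.\tag{2}$$

Thus $\tau_j$ is the loss from truncating an optimal scenario to $j$ entries, and $\sigma_j$ is the loss when those entries may be chosen anew. Both sequences are nonincreasing, and $\sigma_0=\tau_0=1$. Since $z_{j+1}\le1/\|\mathbf 1_{j+1}\|$ in an aligned pair, we have $\sigma_j\le\tau_j\le 1/\|\mathbf 1_{j+1}\|\to0$.

The next two lemmas connect (1) and (2).

**Lemma 1.** *Fix $(x_0,x)$. The function $v=v(x_0,x,\cdot)$ is finite and convex on $\mathbb R^n$. If $\xi^*$ maximizes $v$ over $\Xi$ and $w$ is a subgradient of $v$ at $\xi^*$, then $\|w\|_1\le1$ and $w^\top\xi^*=h(w)$.*

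*Proof.* The maximum in (1) is nonnegative, finite and jointly convex in $(\xi,y)$. Its infimum over $y$ is therefore finite and convex. By the bound on the rows of $F(x)$, the function $v$ is 1-Lipschitz in the maximum norm, so $\|w\|_1\le1$. Finally, $w^\top(\xi-\xi^*)\le v(\xi)-v(\xi^*)\le0$ for all $\xi\in\Xi$. □

**Lemma 2.** *Let $w\in\mathbb R^n$ with $\|w\|_1\le1$, and let $\xi\in\Xi$ satisfy $w^\top\xi=h(w)$. Then $h(w)-h_j(w)\le\sigma_j$. Moreover, there is a set $C\subseteq[n]$ with $|C|\le j$ and $\sum_{i\notin C}|w_i\xi_i|\le\tau_j$.*

*Proof.* Put $\hat w_i=|w_i|$ if $K$ is the whole ball, and $\hat w_i=\max\{w_i,0\}$ otherwise. Then $h(w)=h(\hat w)$ and $h_j(w)=h_j(\hat w)$.

No product $w_i\xi_i$ is negative, since setting $\xi_i=0$ would then increase $w^\top\xi$. Hence $|w_i\xi_i|=w_i\xi_i=\hat w_i|\xi_i|$, and $|\xi|$ is a maximizer for $\hat w$. If $\hat w_i>\hat w_l$, then $|\xi_i|\ge|\xi_l|$, since otherwise a swap would increase the inner product. So a single permutation sorts both $\hat w$ and $|\xi|$.

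The claims are trivial if $\hat w=0$. Otherwise, sorting and dividing $\hat w$ by $\|\hat w\|_1\le1$ gives an aligned pair, and both claims follow from (2). □

**Example 1** (Euclidean ball). *For the Euclidean norm and every $j\ge1$,*

$$\tau_j=\frac{2}{\sqrt{27j}},\qquad \sigma_j=\frac1{4\sqrt j}.$$

*Proof.* Let $w\in W$ and $t=w_j$. We may assume $t>0$. Put $U^2=\sum_{i\le j}w_i^2$ and $R^2=\sum_{i>j}w_i^2$, with $U,R\ge0$. Then $U^2\ge jt^2$ and $R^2\le t(1-jt)$.

The aligned vector is $z=w/\|w\|_2$. The expressions defining $\tau_j$ and $\sigma_j$ are thus $R^2/\sqrt{U^2+R^2}$ and $\sqrt{U^2+R^2}-U$. Both are nondecreasing in $R$ and nonincreasing in $U$. They are therefore at most

$$\sqrt t\,(1-jt)\le\frac2{\sqrt{27j}}\qquad\text{and}\qquad\sqrt t-t\sqrt j\le\frac1{4\sqrt j},$$

respectively. Equality holds for $w=\mathbf 1_{3j}/(3j)$ in the first case, and for $w=\mathbf 1_{4j}/(4j)$ in the second. □

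Estimates of this kind are common in compressed sensing. The second is close to a norm inequality of Cai et al. (2010).

**Example 2** ($\ell_p$-balls). *For $1<p<\infty$, we have $\sigma_1\le1-1/p$, and $\tau_j>1/(4j)$ for all $j\ge1$.*

*Proof.* Let $1/p+1/p'=1$. For $w\in W$, we have $h_1(w)=w_1$ and $h(w)=\|w\|_{p'}\le w_1^{1/p}\le w_1/p+1/p'$. This gives the first claim. The aligned pair $w=\mathbf 1_{2j}/(2j)$, $z=(2j)^{-1/p}\mathbf 1_{2j}$ gives the second. □

All our lower bounds use the following arrangement. Let $w\in W$ have support $[k]$, and let $A$ be a finite alphabet with $k|A|\le n$. Index $k|A|$ of the uncertain parameters by pairs $(b,a)\in[k]\times A$. For a *word* $u\in A^k$, define

$$\varphi_u(\xi)=\sum_{b=1}^k w_b\,\xi_{b,u_b}.$$

Given $z$ aligned with $w$, let $\xi(u)\in\Xi$ have entry $z_b$ at $(b,u_b)$ for each $b\in[k]$, and zeros elsewhere.

**Lemma 3.** *For every word $u$, we have $\max_{\xi\in\Xi}\varphi_u(\xi)=\varphi_u(\xi(u))=h(w)$. If $\xi\in\Xi$, $\eta>0$, and $\xi_{b,u_b}>\eta$ for at most $j$ indices $b$, then $\varphi_u(\xi)\le h_j(w)+\eta$.*

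*Proof.* The first claim follows from permutation invariance. In the second, the entries above $\eta$ contribute at most $h_j(w)$, and the others at most $\eta\sum_bw_b=\eta$. □

## 3. Algorithms

This section answers Question 1.

### 3.1. Column-and-constraint generation

Algorithm 1 is the CCG method of Lefebvre et al. (2024), written in terms of (1) and started from the nominal scenario.

> **Algorithm 1** (CCG). Set $S_0=\{0\}$. For $t=1,2,\dots$:
>
> 1. Solve (MP($S_{t-1}$)). If it is infeasible, report that (P) is infeasible and stop. Otherwise, let $(x_0^t,x^t)$ be optimal.
> 2. Find a maximizer $\xi^t$ of $v(x_0^t,x^t,\cdot)$ over $\Xi$.
> 3. If $v(x_0^t,x^t,\xi^t)\le\varepsilon$, return $(x_0^t,x^t)$.
> 4. Set $S_t=S_{t-1}\cup\{\xi^t\}$.

A returned pair is an $\varepsilon$-solution. Call an iteration *active* if it reaches Step 4. In an active iteration, let $w^t$ be a subgradient of $v(x_0^t,x^t,\cdot)$ at $\xi^t$. This function vanishes on $S_{t-1}$, so

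$$(w^t)^\top(\xi^t-\xi)>\varepsilon\qquad\forall\xi\in S_{t-1}.\tag{3}$$

A *sunflower* is a collection of sets whose pairwise intersections all equal the same set, called the *kernel*. By Erdős and Rado (1960), any family of more than $p!(R-1)^p$ distinct sets of size $p$ contains a sunflower with $R$ members.

We also regard $R$ copies of one set as a sunflower. Grouping by size then shows that, for $R\ge2$, any list of more than $(p+1)!(R-1)^{p+1}$ sets of size at most $p$ contains a sunflower with $R$ members.

**Theorem 1** (CCG, upper bound). *If $\varepsilon>\tau_j$, then Algorithm 1 stops after $O(n^j)$ iterations on every instance.*

*Proof.* Put

$$\eta=\frac{\varepsilon-\tau_j}{3},\qquad p=j+L(\eta),\qquad R=(\lceil1/\eta\rceil+1)\lceil2/\eta\rceil^p.$$

For each active iteration $t$, Lemmas 1 and 2 give a set $C_t$ with $|C_t|\le j$ and $\sum_{i\notin C_t}|w_i^t\xi_i^t|\le\tau_j$. There are at most $(n+1)^j$ such sets. It is therefore enough to show that no set $C$ occurs more than $(p+1)!(R-1)^{p+1}$ times.

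Suppose one does. For the corresponding iterations, let

$$A_t=C\cup\{i:|\xi_i^t|>\eta\},$$

so that $|A_t|\le p$. Some $R$ of these sets form a sunflower. Its kernel $D$ contains $C$ and has at most $p$ elements.

Cover $[-1,1]$ by $\lceil2/\eta\rceil$ intervals of length $\eta$. By the pigeonhole principle, we can keep $\lceil1/\eta\rceil+1$ of the $R$ iterations so that their scenarios differ by at most $\eta$ in each coordinate of $D$.

Let $t$ be the last iteration kept, and write $w=w^t$. The sets $A_s\setminus D$ of the other $\lceil1/\eta\rceil$ iterations are disjoint. Since $\|w\|_1\le1$, one of them satisfies $\sum_{i\in A_s\setminus D}|w_i|\le\eta$. For this $s<t$,

$$\begin{aligned}w^\top(\xi^t-\xi^s)&=\sum_{i\in D}w_i(\xi_i^t-\xi_i^s)+\sum_{i\notin D}w_i\xi_i^t-\sum_{i\in A_s\setminus D}w_i\xi_i^s-\sum_{i\notin A_s}w_i\xi_i^s\\&\le\eta+\tau_j+\eta+\eta=\varepsilon.\end{aligned}$$

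This contradicts (3). □

We now describe the instance that makes Theorem 1 tight. Let $w\in W$ have support $[k]$, let $n\ge k$ and $M>0$, and take $A=[N]$ with $N=\lfloor n/k\rfloor$. The first stage chooses a word:

$$X=\Big\{x\in\{0,1\}^{[k]\times A}:\ \sum_{a\in A}x_{b,a}=1\ \ \forall b\in[k]\Big\}.$$

The second stage is

$$\min_{y\in\mathbb R^k}\Big\{M\sum_{b=1}^kw_by_b:\ \ \xi_{b,a}-y_b-2(1-x_{b,a})\le0\quad\forall(b,a)\in[k]\times A\Big\}.\tag{4}$$

This instance satisfies Assumption 1. Let $x$ encode the word $u$, and let $\xi\in\Xi$. As the entries of $\xi$ lie in $[-1,1]$, the strongest constraint on $y_b$ is $y_b\ge\xi_{b,u_b}$. Hence (MP($S$)) has value

$$M\min_{u\in A^k}\ \max_{\xi\in S}\varphi_u(\xi).\tag{5}$$

Relaxing every constraint of (4) by $\alpha\ge0$ lowers its value to $M(\varphi_u(\xi)-\alpha)$. Therefore,

$$v(x_0,x,\xi)=\frac{\max\{0,\ M\varphi_u(\xi)-x_0\}}{M+1}.\tag{6}$$

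**Theorem 2** (CCG, lower bound). *Let $(w,z)$ be aligned, let $w$ have support $[k]$, and suppose that $\sum_{b>j}w_bz_b>\varepsilon$. For $M$ large enough, Algorithm 1 has a run on instance (4) with at least*

$$\lfloor n/k\rfloor^{j+1}\Big/\binom{k}{j+1}$$

*iterations. If each $\varphi_u$ has a unique maximizer over $\Xi$, this holds for every run. In particular, if $\varepsilon<\tau_j$, the worst-case number of iterations is $\Omega(n^{j+1})$.*

*Proof.* Choose $M$ with $\frac M{M+1}\sum_{b>j}w_bz_b>\varepsilon$. Let $u^t$ be the word chosen in iteration $t$. By (6) and Lemma 3, Step 2 may return $\xi^t=\xi(u^t)$. Under the uniqueness hypothesis, it must do so in every active iteration.

Suppose that some word $u$ agrees with each of $u^1,\dots,u^{t-1}$ in at most $j$ positions. The products $w_bz_b$ are nonincreasing, so $\varphi_u\le\sum_{b\le j}w_bz_b$ on $S_{t-1}$. By (5), $x_0^t\le M\sum_{b\le j}w_bz_b$. By (6),

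$$v(x_0^t,x^t,\xi^t)\ge\frac M{M+1}\sum_{b>j}w_bz_b>\varepsilon,$$

so iteration $t$ is active.

Thus, when the algorithm stops, each of the $N^k$ words agrees with an earlier iterate in at least $j+1$ positions. One iterate accounts for at most $\binom k{j+1}N^{k-j-1}$ words, and the bound follows. □

### 3.2. Sparse scenario generation

A scenario that is less violated now may be more useful in later iterations. Suppose that $\varepsilon>\sigma_j$, and fix a positive integer $q$ with $1/q\le\varepsilon-\sigma_j$. Let $G$ be the set of points of $\Xi$ with at most $j$ nonzero entries, all of which are multiples of $1/q$. Then $|G|\le(2qn+1)^j$.

> **Algorithm 2** (Sparse CCG). Run Algorithm 1 with the following Step 4.
>
> 4. Take a subgradient $w^t$ at $\xi^t$ and a point of $\Xi$ with at most $j$ nonzero entries that attains $h_j(w^t)$. Round its entries towards zero to multiples of $1/q$, obtaining $\hat\xi^t\in G$. Set $S_t=S_{t-1}\cup\{\hat\xi^t\}$.

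The separation problem of Lefebvre et al. (2024) already provides such a subgradient, namely $F(x^t)^\top\lambda^t$, where $\lambda^t$ is its optimal multiplier.

**Theorem 3** (Scenarios, upper bound). *If $\varepsilon>\sigma_j$, then for every instance and every $(x_0,x)$,*

$$\max_{\xi\in\Xi}v(x_0,x,\xi)\le\max_{\xi\in G}v(x_0,x,\xi)+\varepsilon.$$

*Hence every optimal solution of (MP($G$)) is an $\varepsilon$-solution. Moreover, Algorithm 2 stops after at most $|G|=O(n^j)$ iterations.*

*Proof.* Let $v$, $\xi^*$ and $w$ be as in Lemma 1, and construct $\hat\xi\in G$ from $w$ as in Algorithm 2. Since $\|w\|_1\le1$, we have $w^\top\hat\xi\ge h_j(w)-1/q$. By Lemmas 1 and 2,

$$v(\hat\xi)\ge v(\xi^*)+w^\top(\hat\xi-\xi^*)\ge v(\xi^*)-\sigma_j-1/q\ge v(\xi^*)-\varepsilon.$$

This proves the inequality. The second claim follows because a solution of (MP($G$)) has zero violation on $G$.

In an active iteration of Algorithm 2, the same estimate shows that $\hat\xi^t$ has positive violation, so $\hat\xi^t\in G\setminus S_{t-1}$. As $0\in G$, there are at most $|G|-1$ active iterations. □

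No other choice of scenarios does better, even with full knowledge of the instance.

**Theorem 4** (Scenarios, lower bound). *If $\varepsilon<\sigma_j$, then there are instances (4) on which (MP($S$)) has an optimal solution that is an $\varepsilon$-solution only if $|S|=\Omega(n^{j+1})$.*

*Proof.* Choose $w\in W$, $\eta>0$ and $M$ such that

$$\frac M{M+1}\big(h(w)-h_j(w)-\eta\big)>\varepsilon.$$

Let $[k]$ be the support of $w$, so that $k>j$. Put $L=L(\eta)$.

A scenario $\xi$ has at most $L$ entries above $\eta$. Hence at most $L^{j+1}N^{k-j-1}$ words $u$ satisfy $\xi_{b,u_b}>\eta$ for more than $j$ indices $b$. If $|S|<(N/L)^{j+1}$, some word has this property for no $\xi\in S$.

By Lemma 3 and (5), the master value is then at most $M(h_j(w)+\eta)$. By Lemma 3 and (6), every optimal solution of the master has violation above $\varepsilon$ in some scenario. □

## 4. A lower bound for all algorithms

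We turn to Question 2. By Theorem 3, if $\varepsilon>\sigma_{j+1}$, its two cases can be distinguished by evaluating (1) at $O(n^{j+1})$ scenarios. We show that, for $\varepsilon<\sigma_j$, inspecting the recourse problem cannot give a smaller exponent.

We rely on SETH, which goes back to Impagliazzo and Paturi (2001). It states that, for every $\delta>0$, there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas with $V$ variables cannot be decided in time $O(2^{(1-\delta)V})$. Below, $K$ is fixed and the input lists the nonzero coefficients of the instance.

**Theorem 5.** *Let $j\ge1$, $0<\varepsilon<\sigma_j$ and $\gamma>0$. Under SETH, no algorithm distinguishes the two cases of Question 2, or computes an $\varepsilon$-solution, in time $O(n^{j+1-\gamma})$. This remains true for instances with all of the following properties:*

- *there are no first-stage variables;*
- *the second stage is a rational linear program with a finite value in every scenario;*
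- *$F$ is a 0-1 matrix with at most one nonzero entry per row;*
- *the encoding length is at most $n^{1+\gamma}$.*

In the reduction, truth assignments are encoded as words. A scenario can be large on many positions of only a bounded number of codewords. If the formula is unsatisfiable, the recourse, which sees the scenario, selects a few clauses that refute all those codewords at once.

*Proof.* It is enough to treat $\gamma\le1/2$.

*Constants.* The function $h-h_j$ is continuous in each fixed dimension. We can therefore fix a rational $w\in W$, with support $[k]$, and an $\eta>0$ such that

$$h(w)-h_j(w)>\varepsilon+3\eta.$$

Fix a rational $\theta$ with $h_j(w)+\eta\le\theta\le h_j(w)+2\eta$, and put $r=L(\eta)^{j+1}$. Let $\mathbb F$ be a field with $2^\beta\ge k$ elements, and let $\alpha_1,\dots,\alpha_k\in\mathbb F$ be distinct. These choices depend only on $K$, $j$ and $\varepsilon$.

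*Encoding.* Let $\Phi$ be a $\kappa$-CNF formula with $V$ variables and no repeated clauses, where $\kappa$ is fixed and $V$ is large. After adding dummy variables, split the variables into $B=\lceil V/(\beta(j+1))\rceil$ groups of size $\beta(j+1)$.

We read an assignment to group $i$ as the coefficients of a polynomial $P_i$ over $\mathbb F$ of degree at most $j$. A full assignment is then a tuple $P=(P_1,\dots,P_B)$, and $P(\alpha_b)$ is a symbol of the alphabet $A=\mathbb F^B$. By interpolation, prescribing $P(\alpha_b)$ arbitrarily for $j+1$ distinct indices $b$ determines exactly one assignment $P$.

There is one uncertain parameter for each $(b,a)\in[k]\times A$. Thus

$$n=k2^{\beta B}=\Theta\big(2^{V/(j+1)}\big).\tag{7}$$

*The recourse problem.* A *test* is a set $T\subseteq[B]$ of $\kappa r$ groups. Let $\mathcal T$ be the set of all tests. Let $\mathcal Q_T$ be the set of partial assignments $Q=(Q_i)_{i\in T}$ that satisfy every clause whose variables all lie in groups of $T$. Put $M=\lceil1/\eta\rceil(|\mathcal T|+1)$.

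The recourse variables are $\nu_T$ and $\pi_{T,b,\rho}$, for $T\in\mathcal T$, $b\in[k]$ and $\rho\in\mathbb F^T$. Writing $a|_T$ for the restriction of $a\in\mathbb F^B$ to $T$, the second stage is

$$\begin{aligned}
\min\quad&M\sum_{T\in\mathcal T}\nu_T&&&&\text{(8a)}\\
\text{s.t.}\quad&\xi_{b,a}-\sum_{T\in\mathcal T}\pi_{T,b,a|_T}\le0&&\forall(b,a)\in[k]\times A,&&\text{(8b)}\\
&M\Big(\sum_{b=1}^kw_b\,\pi_{T,b,Q(\alpha_b)}-\nu_T\Big)\le0&&\forall T\in\mathcal T,\ Q\in\mathcal Q_T,&&\text{(8c)}\\
&-\nu_T\le0&&\forall T\in\mathcal T.&&\text{(8d)}
\end{aligned}$$

This program is feasible and bounded below for every $\xi$.

By (7), $V$ and $B$ are $O(\log n)$. So $|\mathcal T|\le B^{\kappa r}$ and the number of clauses are polynomial in $\log n$, while $|\mathbb F^T|$ and $|\mathcal Q_T|$ are bounded. The instance can therefore be written down in time $n(\log n)^{O(1)}$, which is at most $n^{1+\gamma}$ for large $V$.

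*Claim 1. If $\Phi$ is satisfiable, then $x_0=M\theta$ has violation above $\varepsilon$ in some scenario.*

Let $P$ satisfy $\Phi$. Put $u_b=P(\alpha_b)$, and take $\xi=\xi(u)$ as in Lemma 3. Suppose that the violation is at most $\varepsilon$. For linear data the infimum in (1) is attained. So some $(\nu,\pi)$ satisfies (8b)–(8c) up to $\varepsilon$ and has cost at most $M\theta+\varepsilon$.

The restriction of $P$ to any test $T$ belongs to $\mathcal Q_T$. Summing the corresponding constraints (8c) over $T$, and then using (8b), gives

$$\sum_T\nu_T\ \ge\ \sum_bw_b\sum_T\pi_{T,b,u_b|_T}-\frac{|\mathcal T|\varepsilon}M\ \ge\ h(w)-\varepsilon-\frac{|\mathcal T|\varepsilon}M.$$

Since $\varepsilon<1$, it follows that

$$\theta\ge h(w)-\varepsilon-\frac{(|\mathcal T|+1)\varepsilon}{M}\ge h(w)-\varepsilon-\eta>h_j(w)+2\eta.$$

This contradicts the choice of $\theta$.

*Claim 2. If $\Phi$ is unsatisfiable, then (8) has value at most $M\theta$ for every $\xi\in\Xi$.*

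Fix $\xi$. Call a full assignment $P$ a *candidate* if $\xi_{b,P(\alpha_b)}>\eta$ for at least $j+1$ indices $b$. At most $L(\eta)$ entries of $\xi$ exceed $\eta$, and each candidate is determined by $j+1$ of them. Hence there are at most $r$ candidates.

For each candidate, select a clause that it violates. These clauses involve at most $\kappa r$ groups, so some test $T$ contains all their groups. For this test, set

$$\nu_T=\theta,\qquad\pi_{T,b,\rho}=\max\{\xi_{b,a}:\ a|_T=\rho\}.$$

Set all variables of the other tests to zero. The cost is $M\theta$. Constraints (8b) and (8d) hold, and so does (8c) for the other tests.

It remains to check (8c) for $T$ and $Q\in\mathcal Q_T$. For each $b$, choose $u_b\in A$ with $u_b|_T=Q(\alpha_b)$ and $\xi_{b,u_b}=\pi_{T,b,Q(\alpha_b)}$.

Suppose that $\xi_{b,u_b}>\eta$ for $j+1$ indices $b$. Interpolation gives a full assignment $P$ with $P(\alpha_b)=u_b$ for these indices, and $P$ is a candidate. For each $i\in T$, the polynomials $P_i$ and $Q_i$ agree at $j+1$ points, so they are equal. Then $Q$ violates the clause selected for $P$, contrary to $Q\in\mathcal Q_T$.

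Hence $\xi_{b,u_b}>\eta$ for at most $j$ indices. By Lemma 3,

$$\sum_bw_b\,\pi_{T,b,Q(\alpha_b)}=\varphi_u(\xi)\le h_j(w)+\eta\le\theta,$$

which proves the claim.

*Conclusion.* By the two claims, answering Question 2 for $x_0=M\theta$ decides whether $\Phi$ is satisfiable. So does any $\varepsilon$-solution $x_0$. Indeed, $x_0\le M\theta$ in the unsatisfiable case. In the satisfiable case $x_0>M\theta$, because the violation is nonincreasing in $x_0$.

Since $1+\gamma\le j+1-\gamma$, an algorithm as in the statement would decide $\Phi$ in time

$$O(n^{j+1-\gamma})=O\big(2^{(1-\gamma/(j+1))V}\big)$$

for every fixed $\kappa$. This contradicts SETH. □

**Remark 1.** Theorem 3 counts second-stage evaluations, whereas Theorem 5 counts time. The two bounds therefore agree up to the cost of one evaluation and a factor $n^\gamma$. Theorem 5 applies in particular to any mixed-integer reformulation of the separation problem, whichever solver is used for it.

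## 5. Applications

### 5.1. Euclidean and $\ell_p$-balls

**Corollary 1.** *Let $K$ be the Euclidean unit ball or its nonnegative part, and let $\varepsilon\in(0,1)$.*

1. *If $4/(27\varepsilon^2)$ is not an integer, Algorithm 1 takes $\Theta(n^{\lceil4/(27\varepsilon^2)\rceil})$ iterations in the worst case, under every tie-breaking rule.*
2. *If $1/(16\varepsilon^2)$ is not an integer and $d=\lceil1/(16\varepsilon^2)\rceil$, then $\Theta(n^d)$ scenarios are necessary in the worst case and always sufficient. If also $d\ge2$ and SETH holds, no algorithm computes an $\varepsilon$-solution in time $O(n^{d-\gamma})$ with $\gamma>0$, even on the instances of Theorem 5.*

*At the excluded values of $\varepsilon$, the lower bounds still hold, and the upper bounds hold with the exponent increased by one.*

*Proof.* By Example 1 and $\tau_0=1$, we have $\tau_j<\varepsilon$ when $j>4/(27\varepsilon^2)$, and $\tau_j>\varepsilon$ when $j<4/(27\varepsilon^2)$. The same holds for $\sigma_j$ with $1/(16\varepsilon^2)$. Each $\varphi_u$ has a unique maximizer over $\Xi$. The claims now follow from Theorems 1–5. □

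For example, at $\varepsilon=0.1$ the worst case of CCG is $\Theta(n^{15})$, while that of Algorithm 2 with $j=7$ is $\Theta(n^7)$. For other balls the ratio of the exponents is unbounded.

**Corollary 2.** *Let $0<\varepsilon\le1/4$, and let $K$ be the unit $\ell_p$-ball with $1<p<1/(1-\varepsilon)$. Algorithm 2 with $j=1$ takes $O(n)$ iterations on every instance. There are instances on which every run of Algorithm 1 takes $\Omega(n^{\lfloor1/(4\varepsilon)\rfloor+1})$ iterations.*

*Proof.* Example 2 gives $\sigma_1<\varepsilon<\tau_j$ for $j=\lfloor1/(4\varepsilon)\rfloor$. The ball is strictly convex, so Theorems 2 and 3 apply. □

### 5.2. Budgeted uncertainty

Let $\Xi=\{\xi\in[0,1]^n:\sum_i\xi_i\le\Gamma\}$ with an integer $1\le\Gamma\le n$. This is the set used in the experiments of Lefebvre et al. (2024), whose mixed-integer separation model returns vertices. The following bounds have no hidden constants, so $\Gamma$ may grow with $n$.

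**Theorem 6.** *Let $\varepsilon\in(0,1)$ and $d=\lceil(1-\varepsilon)\Gamma\rceil$. Consider instances with $F(x)\ge0$ for all $x\in X$, and suppose that Step 2 returns vertices of $\Xi$. The worst-case number of iterations of Algorithm 1 lies between*

$$\lfloor n/\Gamma\rfloor^d\Big/\binom\Gamma d\qquad\text{and}\qquad\sum_{i=0}^d\binom ni.$$

*Proof.* For the lower bound, apply Theorem 2 with $w=\mathbf 1_\Gamma/\Gamma$, $z=\mathbf 1_\Gamma$ and $j=d-1$. Here $\sum_{b>j}w_bz_b=1-(d-1)/\Gamma>\varepsilon$, and each $\varphi_u$ is maximized only at the vertex $\xi(u)$.

For the upper bound, $F(x)\ge0$ makes $v$ nondecreasing in $\xi$, so $w^t\ge0$. In an active iteration, $\xi^t$ is the incidence vector of a set $A_t$ with at most $\Gamma$ elements. Let $C_t$ consist of the $\min\{d,|A_t|\}$ elements of $A_t$ with the largest weights $w_i^t$. If $C_t$ were contained in the support of some $\xi\in S_{t-1}$, then

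$$(w^t)^\top(\xi^t-\xi)\le\sum_{i\in A_t\setminus C_t}w_i^t\le1-d/\Gamma\le\varepsilon,$$

contrary to (3). So the sets $C_t$ are nonempty and distinct. Adding the final iteration gives the bound. □

For fixed $\Gamma$, the vertex count $\Theta(n^\Gamma)$ thus improves to exactly $\Theta(n^{\lceil(1-\varepsilon)\Gamma\rceil})$ in this setting.

**Remark 2.** The restriction to vertices matters. The aligned pair $w=\mathbf 1_{2\Gamma}/(2\Gamma)$, $z=\mathbf 1_{2\Gamma}/2$ shows that $\tau_\Gamma\ge1/4$. By Theorem 2, for fixed $\Gamma$ and $\varepsilon<1/4$, an exact separation routine that returns other maximizers can cause $\Omega(n^{\Gamma+1})$ iterations. This exceeds the number of vertices for large $n$.

### 5.3. Correlated ellipsoids

Finally, we allow a dense matrix $F$, provided that it is constant. The following assumption replaces Assumptions 1–2.

**Assumption 3.** *The functions $g_i(x,\cdot)$ are real-valued and convex, and $\Xi$ is a Euclidean unit ball. The matrix $F$ does not depend on $x$, and its rows $f_1,\dots,f_m$ have Euclidean norm at most one.*

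Equivalently, the right-hand side ranges over an arbitrary ellipsoid, and no constraint deviates by more than one unit. The bounds now depend on $m$ alone.

**Theorem 7.** *Let Assumption 3 hold and let $\varepsilon\in(0,1)$.*

1. *There is a set $G\subseteq\Xi$, depending only on $F$ and $\varepsilon$, with $|G|\le(m+1)^{\lceil1/(11\varepsilon^2)\rceil}$, such that every optimal solution of (MP($G$)) is an $\varepsilon$-solution.*
2. *Algorithm 1 stops after $O(m^{\lfloor1/(4\varepsilon^2)\rfloor+1})$ iterations.*

*Proof.* Lemma 1 remains valid, except for the bound on $\|w\|_1$, and so does (3). By (1), $v(\xi+\zeta)-v(\xi)\le\max\{0,\max_if_i^\top\zeta\}$ for all $\zeta$. Hence every subgradient $w$ lies in $\operatorname{conv}\{0,f_1,\dots,f_m\}$.

We first apply Maurey's sampling argument. Let $G_k$ consist of $0$ and of all nonzero sums of $k$ elements of $\{0,f_1,\dots,f_m\}$, scaled to unit length. Then $|G_k|\le(m+1)^k$.

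Let $w$ be a subgradient with $r=\|w\|_2>0$. Let $\bar w$ be the average of $k$ independent random elements of $\{0,f_1,\dots,f_m\}$, each with mean $w$. Since $\mathbb E\|\bar w\|_2^2\le r^2+1/k$,

$$r^2=\mathbb E[w^\top\bar w]\le\Big(\max_{z\in G_k}w^\top z\Big)\,\mathbb E\|\bar w\|_2\le\Big(\max_{z\in G_k}w^\top z\Big)\sqrt{r^2+1/k}.$$

So some $z\in G_k$ satisfies

$$w^\top z\ge r\,c(r),\qquad\text{where }c(r)=\sqrt{\frac{kr^2}{1+kr^2}}.\tag{9}$$

*Part 1.* Let $k=\lceil1/(11\varepsilon^2)\rceil$ and $G=G_k$. Let $w$ be a subgradient at a maximizer $\xi^*$ of $v$. If $w=0$, then $v(0)\ge v(\xi^*)$. Otherwise, (9) gives $v(z)\ge v(\xi^*)-r(1-c)$ with $c=c(r)$. Moreover,

$$kr^2(1-c)^2=\frac{c^2(1-c)}{1+c}\le\frac{5\sqrt5-11}2<\frac1{11},$$

where the maximum over $c\in[0,1]$ is attained at $c=(\sqrt5-1)/2$. Thus $\max_\Xi v\le\max_Gv+\varepsilon$, and the claim follows as in Theorem 3.

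*Part 2.* Let $k=\lfloor1/(4\varepsilon^2)\rfloor+1$, and define $\eta>0$ by $2\eta=\varepsilon-1/(2\sqrt k)$. In an active iteration, (3) with $\xi=0$ shows that $r_t=\|w^t\|_2\in(\varepsilon,1]$. Also, $\xi^t=w^t/r_t$.

Cover $[\varepsilon,1]$ by at most $\lceil1/\eta\rceil$ intervals $[r,r+\eta]$ with $\varepsilon\le r\le1$. Label each active iteration by an interval containing $r_t$ and by a point $z\in G_k$ satisfying (9) for $w^t$.

Suppose that $R$ iterations share a label, and let $\bar\xi$ be the mean of their scenarios. Since $c$ is increasing, $z^\top\bar\xi\ge c(r)$. By (3), any two of these scenarios have inner product at most $1-\varepsilon/(r+\eta)$. Therefore,

$$1-\frac1{1+kr^2}=c(r)^2\le\|\bar\xi\|_2^2\le\frac1R+1-\frac\varepsilon{r+\eta}.$$

Rearranging and using $r+\eta\le2$ gives

$$\varepsilon\le\frac2R+\frac r{1+kr^2}+\eta\le\frac2R+\frac1{2\sqrt k}+\eta.$$

Hence $R\le2/\eta$. There are at most $\lceil1/\eta\rceil(m+1)^k$ labels, which proves the bound. □

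Instance (4) over the Euclidean ball satisfies Assumption 3, with $m=\Theta(n)$. So, up to rounding, the exponent of CCG for correlated ellipsoids lies between $4/(27\varepsilon^2)$ and $1/(4\varepsilon^2)$. The exponent of the best scenario set lies between $1/(16\varepsilon^2)$ and $1/(11\varepsilon^2)$. As $1/11<4/27$, CCG remains suboptimal on this larger class for all small $\varepsilon$.

## 6. Conclusions

Under Assumptions 1–2, and at a fixed tolerance outside a sequence of thresholds, we determined the polynomial degree of CCG and that of the best choice of scenarios. The two can differ, and the smaller is reached by adding a sparse scenario in place of a most violated one. Under SETH, when this smaller degree is at least two, no algorithm can improve on it. These are worst-case statements. The constants in Theorem 1 are very large, and the results do not predict iteration counts on typical instances.

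Three questions remain open. The first is the exact order of growth when $\varepsilon$ equals a threshold. The second is whether the lower bound for CCG persists with a continuous first stage, an instance of size $O(n)$ and unique master solutions. The third is to find the exact constants in the exponents of Section 5.3.
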